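# NONPARAMETRIC REGRESSION WITH CURRENT STATUS DATA WITHOUT OVERLAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Honda (2004) estimated the difference between two values of a regression function from current status data at the rate $n^{-2/5}$. The error distribution was unknown, and the examination times at the two points had to satisfy an overlap condition. We determine when this condition can be dropped. We assume bounded examination times, a smooth design density that is positive between the two points, and a positive error density. The regression function is twice differentiable near the two points and Hölder continuous with a known exponent $\alpha$ between them. The minimax rate is then $n^{-2/5}+n^{-4\alpha/(4\alpha+1)}$, so the original rate survives if and only if $\alpha\ge 1/6$. In small neighborhoods of an analytic error distribution, the threshold depends on the least order $r$ of a homogeneous linear differential equation with constant coefficients solved by its density. The threshold is $1/(3r+3)$ for odd $r$ and $2/(6r+5)$ for even $r$. If there is no such equation, as for normal, logistic and extreme value errors, every $\alpha>0$ suffices.

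*Key words and phrases:* Current status data, nonparametric regression, overlap, minimax lower bound, Hölder continuity, exponential polynomials, U-statistics.

## 1. Introduction

In a current status study each subject is examined once, and the record shows only whether failure has already occurred. We have $n$ independent copies of $(Y,C,X)$, where

$$Y=I\{g(X)+\epsilon\le C\}. \tag{1.1}$$

Here $X$ is a real covariate, $g(X)+\epsilon$ is the failure time and $C$ is the examination time. Both times may be on a logarithmic scale. The distribution function $F$ of $\epsilon$ is unknown, and the parameter of interest is $\theta=g(1)-g(0)$.

Honda (2004) estimated $\theta$ at the rate $n^{-2/5}$ by localizing the rank estimator of Han (1987). That result needs smoothness of $g$ only near 0 and 1. It also needs an overlap condition, assumption A5 of that paper. If $|C|\le1$, the subjects with covariate $x$ show $F$ only on the *window* $[-1,1]-g(x)$. Assumption A5 requires the windows at 0 and 1 to overlap, so it fails whenever $|\theta|\ge2$. Thus it excludes effects that are larger than the examination period.

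In econometrics, (1.1) is a nonparametric binary choice model; see Matzkin (1992) and Yan (2024). Horowitz (2001) integrates estimated derivatives. This avoids direct overlap, but $g$ must be differentiable on the whole interval. Horowitz and Mammen (2007) obtain optimal rates in additive models with an unknown link, also for differentiable components. Fosgerau and Kristensen (2021) prove identification without differentiability by passing through a chain of overlapping windows. Their result gives no rate.

In statistics, Groeneboom and Hendrickx (2018) treat linear $g$, and Wu and Zhou (2026) give rates for estimating the conditional probability of failure. We know of no earlier rate for $\theta$ when overlap and differentiability both fail, and of no lower bound that reflects the lack of overlap.

In this paper we find how much regularity of $g$ between the two points is needed to replace overlap. Fix $T>2$ and $L\ge4T$, and put $\mathcal I=[-T-1,T+1]$. Our assumptions are as follows.

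**B1.** $\epsilon$ is independent of $(C,X)$, and $|C|\le1$. The pair $(C,X)$ has an unknown density $\pi\le L$, whose first and second partial derivatives are bounded by $L$ on $(-1,1)\times(-1,2)$. In addition, $\pi\ge1/L$ on $\mathcal R=[-7/8,7/8]\times[-1/8,9/8]$.

**B2.** On $\mathcal I$, $F$ has a continuous density with values in $[1/L,L]$.

**B3.** $g(0)=0$ and $|g|\le T$. Within distance $1/8$ of 0 and of 1, $g$ is twice continuously differentiable with $|g'|,|g''|\le L$.

**B4.** $|g(x)-g(x')|\le L|x-x'|^\alpha$ for $x,x'\in[0,1]$, where $0<\alpha\le1$.

The condition $g(0)=0$ only fixes the location of $F$. We write $\mathcal P_\alpha$ for the set of triples $(g,F,\pi)$ satisfying B1–4, and $\mathcal P_\alpha(F_*,\nu)$ for the subset on which $\sup_{\mathcal I}|F-F_*|\le\nu$.

We call a distribution function $F_*$ *regular* if it is real analytic on a neighborhood of $\mathcal I$ and its density satisfies $1/L<f_*<L$ on $\mathcal I$. Its *order* $r$ is the least degree of a nonzero real polynomial $P$ such that $P(D)f_*=0$ on $\mathcal I$, where $D$ denotes differentiation. We put $r=\infty$ if there is no such polynomial. Define

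$$\alpha_r=\frac1{3r+3}\quad(r\text{ odd}),\qquad \alpha_r=\frac2{6r+5}\quad(r\text{ even}),\qquad\alpha_\infty=0. \tag{1.2}$$

We prove two sharp results.

1. The minimax rate over $\mathcal P_\alpha$ is $n^{-2/5}+n^{-4\alpha/(4\alpha+1)}$.
2. Let $F_*$ be regular of order $r$. The rate $n^{-2/5}$ is attainable over $\mathcal P_\alpha(F_*,\nu)$ for some $\nu>0$ if and only if $\alpha\ge\alpha_r$.

The differential equation enters for the following reason. Oscillations of $g$ that are too fine to be resolved blur $F$ by a convolution. Where the density is exponential, a blur cannot be distinguished from a shift, and the shift depends on the exponential rate. Switching a blur on in one window and off in another therefore changes $\theta$ almost invisibly. For a density of order $r$, single observations reveal the first $r$ moments of the blur, and the remaining moments must be recovered from observations with close covariates.

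Several of our tools are borrowed. The chain of windows is the idea used by Fosgerau and Kristensen (2021), and the inverse density weighting follows Lewbel (2000). Expansion about a pilot estimator with U-statistic corrections, and the exponent $4\alpha/(4\alpha+1)$, are familiar from the estimation of integral functionals; see Bickel and Ritov (1988), Birgé and Massart (1995) and Robins *et al.* (2008). Exchanging a rough regression function for additional noise is a device of Wang *et al.* (2008). Our treatment of clusters of design points follows Shen *et al.* (2020).

*Remark* 1.1. Our upper bounds require covariates throughout $[0,1]$ and a design density that is smooth in $x$. Honda (2004) needs neither. Our lower bounds hold for each fixed and known $\pi$ satisfying B1. We do not derive limit distributions, and we do not determine the exact local rate below the threshold.

We construct the estimator in Section 2 and prove the lower bounds in Section 3. Section 4 gives examples. Three lemmas are proved in Section 5.

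## 2. Convergence rate of the estimator

The letter $M$ denotes constants that depend neither on $n$ nor on the member of the class under consideration. All asymptotic statements are uniform over that class.

THEOREM 2.1. *Let $0<\alpha\le1$.*

(i) *There is an estimator such that, uniformly over $\mathcal P_\alpha$,*
$$\hat\theta-\theta=O_p\big(n^{-2/5}+n^{-4\alpha/(4\alpha+1)}\big).$$

(ii) *Let $F_*$ be regular of order $r\le\infty$, and let $\alpha\ge\alpha_r$. There are $\nu>0$ and an estimator such that $\hat\theta-\theta=O_p(n^{-2/5})$ uniformly over $\mathcal P_\alpha(F_*,\nu)$.*

We introduce some notation and two lemmas before the proof. Let $K$ be a symmetric $C^\infty$ probability density supported in $[-1/8,1/8]$, with $K(0)>0$. Put

$$H(u)=\int K(u-z)F(z)\,dz.$$

Each derivative of $H$ is bounded uniformly in $F$, and $H'\ge1/L$ on $[-T-1/2,T+1/2]$.

A *score* is a function $v(y,c,x)$ that is bounded by $M$ and vanishes for $|c|>7/8$. We write

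$$\bar v(x)=\int \mathrm E\{v(Y,c,x)\mid C=c,X=x\}\,dc.$$

For a probability density $w$ on $[-1/8,9/8]^l$, with marginal densities $w_S$, put

$$\Sigma(w)=\sum_{\emptyset\ne S\subset\{1,\dots,l\}}n^{-|S|}\|w_S\|_2^2 .$$

Take a subsample whose size is proportional to $n$. From its first half compute the density estimator $\tilde\pi$ with kernel $K\otimes K$ and bandwidth $h=n^{-1/5}$, and set $\hat\pi=\max\{\tilde\pi,1/(2L)\}$. Given scores $v_1,\dots,v_l$, average

$$w(X_1,\dots,X_l)\prod_{i=1}^l\frac{v_i(Y_i,C_i,X_i)}{\hat\pi(C_i,X_i)} \tag{2.1}$$

over all $l$-tuples of distinct observations from the second half.

LEMMA 2.1. *The average of* (2.1) *estimates $\int w(x_1,\dots,x_l)\prod_i\bar v_i(x_i)\,dx$ with mean squared error at most $M\{n^{-4/5}+\Sigma(w)\}$. If $l=1$ and $w$ runs through the uniform densities on $N\le n/\log n$ equal cells of a fixed interval, the largest error is $O_p\{(N\log n/n)^{1/2}+n^{-1/4}\}$.*

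LEMMA 2.2. *Let $q_0=1$, and let $q_k(t)=t^k+O(t^{r+1})$, $1\le k\le r$, be polynomials. Put $s=t_1+t_2$ and $d=t_1-t_2$. For each symmetric polynomial $S(t_1,t_2)$ there is a linear combination $S^\circ$ of the products $q_k(t_1)q_{k'}(t_2)$, $0\le k,k'\le r$, such that $S-S^\circ$ is a linear combination of the monomials*

$$s^id^{2l},\qquad i+4l\ge2r+1. \tag{2.2}$$

*The coefficients of both combinations are polynomials in the coefficients of the $q_k$.*

PROOF OF THEOREM 2.1. The classes decrease as $\alpha$ increases. Also $\alpha_1=1/6$ and $\alpha_r\to0$. It is therefore enough to treat two cases.

(a) The class is $\mathcal P_\alpha$ with $\alpha\le1/6$. We put $r=1$ and $a_n=n^{-4\alpha/(4\alpha+1)}$.

(b) The class is $\mathcal P_\alpha(F_*,\nu)$ with $\alpha=\alpha_r$, where $2\le r<\infty$ and $F_*$ has order at least $r$. We put $a_n=n^{-2/5}$.

We may assume that the matrices

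$$\Big(\int_UH^{(i)}H^{(k)}\,du\Big)_{1\le i,k\le r} \tag{2.3}$$

are uniformly positive definite over all intervals $U\subset[-T-1/2,T+1/2]$ of length $1/2$. In case (a) this follows from $H'\ge1/L$. In case (b), analyticity makes $F_*',\dots,F_*^{(r)}$ linearly independent on every $U$. By compactness the claim holds with $F_*$ in place of $H$. It persists for $K*F_*$ if the support of $K$ is small enough, and then for $K*F$ if $\nu$ is small enough.

Fix an integer $J$ with $LJ^{-\alpha}\le1/50$, and put

$$B_j=[(j-1)/J,\,j/J],\qquad u_j=-g(j/J),\qquad W_j=[u_j-1/2,\,u_j+1/2].$$

For $j=0,\dots,J$ we construct $\hat u_j$ and a smooth function $\hat H_j$ such that

$$\hat u_j-u_j=o_p(1),\qquad\sup_{W_j}|\hat H_j^{(i)}-H^{(i)}|=O_p(a_n)\quad\text{for every }i\ge0. \tag{2.4}$$

Split the sample into $2J+2$ nearly equal parts. We use one part in Step 1 and one in Step 6. For each $j\ge1$ we use one part in Step 2 and another in Steps 3–5. Lemma 2.1 is applied conditionally on the parts already used. We work on events whose probabilities tend to one, and define the estimator arbitrarily elsewhere.

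*Step* 1. We start the induction. Put $\hat u_0=0$. Let $\hat H_0(u)$ be the statistic of Lemma 2.1 for the score $yK(u-c)$ and the uniform density on $[-h,h]$. For $u\in W_0$ we have $\bar v(x)=H(u-g(x))$, whose average is $H(u)+O(h^2)$ by B3. The same argument applies to each derivative in $u$. On an interval of length one,

$$\sup|G|^2\le M\int(G^2+G'^2). \tag{2.5}$$

Hence (2.4) holds for $j=0$.

*Step* 2. Assume (2.4) for $j-1$. We construct a pilot estimator of $g$ on $B_j$. Write $\hat H=\hat H_{j-1}$ and $U=[\hat u_{j-1}-1/4,\hat u_{j-1}+1/4]$. With probability tending to one, $U\subset W_{j-1}$, $\hat H'\ge1/(2L)$ on $U$, and $-g(x)$ is within $1/8$ of the center of $U$ for all $x\in B_j$.

Every partition of $B_j$ below consists of equal cells, and the number of cells is a power of two. Take $N_0\asymp n^{1/(2\alpha+1)}$ cells. Lemma 2.1 with the score $yK(-c)$ gives a step function $\hat\mu$ satisfying

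$$\sup_{B_j}|\hat\mu-H(-g)|=O_p\big(n^{-\alpha/(2\alpha+1)}\sqrt{\log n}\big).$$

Define $\hat g=-(\hat H|_U)^{-1}(\hat\mu)$ and $t=\hat g-g$. With probability tending to one,

$$\sup_{B_j}|t|\le\rho:=n^{-\alpha/(2\alpha+1)}\log n .$$

On each cell of a partition into $N\ge N_0$ cells, $\hat g$ is constant, so $t$ oscillates by at most $MN^{-\alpha}$. For $u\in W_{j-1}\cup W_j$ and $x\in B_j$ we have $|u+\hat g(x)|\le3/4$. Thus

$$v=yK(u+\hat g(x)-c)\quad\text{is a score, and}\quad\bar v(x)=H(u+t(x)). \tag{2.6}$$

*Step* 3. We construct scores for polynomials in $t$. Fix $p>r$ so large that $\rho^p=O(n^{-1})$. By (2.3) and (2.4), we can compute bounded linear combinations $\psi_1,\dots,\psi_r$ of $\hat H',\dots,\hat H^{(r)}$ with $\int_U\psi_k\hat H^{(i)}=i!\,I\{i=k\}$ for $1\le i\le r$. Define

$$v_k=\int_U\psi_k(u)\{y-\hat H(u)\}K(u+\hat g(x)-c)\,du,\qquad q_k(z)=\sum_{i=1}^p\frac{z^i}{i!}\int_U\psi_k\hat H^{(i)},$$

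and put $v_0=K(c)$ and $q_0=1$. The $q_k$ have the form required in Lemma 2.2, with known and bounded coefficients. By (2.4), (2.6) and Taylor's formula, $\bar v_k=q_k(t)+O_p(a_n)$ uniformly on $B_j$. Therefore we can estimate

$$\int w(x_1,\dots,x_l)\prod_{i=1}^lq_{k_i}(t(x_i))\,dx \tag{2.7}$$

with error $O_p(a_n)$ whenever $w$ is a density on $B_j^l$ with $\Sigma(w)=O(a_n^2)$.

*Step* 4. We estimate the moments $m_i=J\int_{B_j}t^i\,dx$, $1\le i\le p$, with error $O_p(a_n)$. Let $w_{l,N}$ be the density obtained by choosing one of $N$ cells at random and drawing $l$ independent uniform points from it. For $N\ge n$,

$$\Sigma(w_{l,N})\le Mn^{-1}(N/n)^{l-1}.$$

Consider case (a). By inverting the power series $q_1$, we can write $t^i$ as a known linear combination of $q_1(t),\dots,q_1(t)^p$, up to $O(\rho^{p+1})$. It suffices to estimate the average of $q_1(t)^l$ over $B_j$. For $l=1$ this is (2.7).

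For $l\ge2$ use $w_{l,N}$ with $N\asymp nV^{1/(l-1)}$, where $V=na_n^2=n^{(1-4\alpha)/(1+4\alpha)}$. Then $\Sigma(w_{l,N})=O(a_n^2)$, and (2.7) is the average of the $l$-th powers of the cell means of $q_1(t)$. Expand $q_1(t)^l$ about the cell mean. The linear term integrates to zero, so the bias is at most

$$M\rho^{l-2}N^{-2\alpha}\le Ma_n\big(\rho V^{2\alpha/(l-1)}\big)^{l-2}\le Ma_n.$$

Here we used $(nV)^{-2\alpha}=a_n$ and, for $l\ge3$, $\rho V^\alpha\to0$.

Consider case (b). Draw $(x_1,x_2)$ from $w_{2,N}$ with $N\asymp n^{6/5}$, so that $\Sigma(w_{2,N})=O(a_n^2)$. Put $t_1=t(x_1)$, $t_2=t(x_2)$ and $\delta=n^{-6\alpha/5}$. The moment $m_i$ is the mean of $S=(t_1^i+t_2^i)/2$, and (2.7) provides an estimator of the mean of $S^\circ$. We have $|s|\le2\rho$ and $|d|\le M\delta$. Since $\alpha\le2/17<1/8$, for large $n$ we also have

$$\delta\le\rho,\qquad\rho^3\le\delta^2,\qquad\rho^2\le n^{-\alpha}.$$

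Let $r$ be odd. In (2.2), either $2l\ge r+1$, or $2l=r+1-2e$ with $e\ge1$ and $i\ge4e-1\ge3e$. In both cases the monomial is $O(\delta^{r+1})$. Since $\delta^{r+1}=n^{-2/5}$, this settles odd $r$.

Let $r$ be even. In (2.2), either $2l\ge r+2$, or $2l=r-2e$ with $e\ge0$ and $i\ge4e+1$. In the second case $i\ge3e+2$ unless the monomial is $sd^r$. Hence, for a known and bounded coefficient $c_S$,

$$S=S^\circ+c_S\,sd^r+O(\delta^r\rho^2),\qquad (d^r)^\circ=d^r+O(\delta^r\rho).$$

Take a coarser partition into $N'\asymp n$ cells, and draw $x_3$ uniformly from the cell containing $x_1$ and $x_2$. The density $w$ of the triple satisfies

$$\Sigma(w)\le M(n^{-1}+Nn^{-2}+NN'n^{-3})=O(a_n^2).$$

The quantity $2q_1(t(x_3))$ is $O(\rho)$ and equals $s+O(n^{-\alpha})$. Consequently

$$S=S^\circ+2c_S\,q_1(t(x_3))\,(d^r)^\circ+O(\delta^rn^{-\alpha}).$$

The means of the first two terms are linear combinations of integrals (2.7). Since $\delta^rn^{-\alpha}=n^{-2/5}$, this settles even $r$.

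*Step* 5. We pass to the next window. Put $A(u)=J\int_{B_j}H(u+t(x))\,dx$. By (2.6), Lemma 2.1 and (2.5), there is an estimator $\hat A$ with $\sup_{W_j}|\hat A^{(i)}-A^{(i)}|=O_p(n^{-2/5})$ for every $i$. With $m_0=1$, define $b_0,\dots,b_p$ by

$$\Big(\sum_{i\le p}b_iz^i\Big)\Big(\sum_{i\le p}\frac{m_iz^i}{i!}\Big)=1+O(z^{p+1}).$$

Each $b_i$ is a polynomial in $m_1,\dots,m_i$ and is $O(\rho^i)$. Taylor's formula gives

$$\sum_{i\le p}b_iA^{(i)}=H+O(\rho^{p+1}),$$

and the same holds for every derivative of this identity. Substitute the estimates from Step 4 to obtain $\hat b_i$. Then $\hat H_j=\sum_i\hat b_i\hat A^{(i)}$ and $\hat u_j=-\hat g(j/J)$ satisfy (2.4).

*Step* 6. The score $yK(-c)$ and the uniform density on $[1-h,1+h]$ estimate $H(-\theta)$ with error $O_p(n^{-2/5})$, as in Step 1. Apply the inverse of $\hat H_J$ on $[\hat u_J-1/4,\hat u_J+1/4]$ to this estimate, and call the result $-\hat\theta$. Since $J$ is fixed, (2.4) gives $\hat\theta-\theta=O_p(a_n)$. □

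*Remark* 2.1. The estimator in (ii) depends on $F_*$ only through the integer $r$ and the width of $K$. The true $F$ needs no smoothness beyond B2.

## 3. Optimality of the estimator

In this section $\pi$ is any fixed density satisfying B1, and suprema are taken over the members of a class that have this design density. Infima are over all estimators.

THEOREM 3.1. *Let $0<\alpha\le1$.*

(i) *There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal P_\alpha}\mathrm P\Big\{|\hat\theta-\theta|\ge c\big(n^{-2/5}+n^{-4\alpha/(4\alpha+1)}\big)\Big\}>0 .$$

(ii) *Let $F_*$ be regular of order $r<\infty$, and let $\alpha<\alpha_r$. There is $\gamma_0>0$, depending only on $r$ and $\alpha$, such that for every $\nu>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal P_\alpha(F_*,\nu)}\mathrm P\big\{|\hat\theta-\theta|\ge n^{-2/5+\gamma_0}\big\}\ge\frac12 .$$

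We compare two hypotheses, indexed by $\iota=0,1$. Each consists of a fixed $F_\iota$ and a random function $g_\iota$ for which $g_\iota(1)$ is nonrandom. Let TV be the total variation distance between the two resulting laws of the sample. Under one of the hypotheses, any estimator errs by at least $|g_0(1)-g_1(1)|/2$ with probability at least $(1-\mathrm{TV})/2$.

A random function has *range* $\Delta$ if its restrictions to sets at mutual distances greater than $\Delta$ are mutually independent. Cut the ordered covariates into *clusters* at the gaps longer than $\Delta$. For a cluster $S$, let $D_S$ be the largest absolute difference between the probabilities that the two hypotheses assign to a value of $(Y_i)_{i\in S}$, given the design.

LEMMA 3.1. *Suppose that $F_0$ and $F_1$ are bounded away from 0 and 1 on $\mathcal I$. Suppose also that $|g_\iota|\le T$ and that both $g_\iota$ have range $\Delta=O(n^{-1-\gamma})$, where $\gamma>0$. For any fixed integer $m>1/\gamma$,*

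$$\mathrm{TV}\le o(1)+M\Big(\mathrm E\sum_{|S|\le m}D_S^2\Big)^{1/2}.$$

PROOF. The density of $X$ is bounded, so a cluster with more than $m$ points occurs with probability at most $n(Mn\Delta)^m\to0$. Given the design, both laws are products over the clusters. For $|S|\le m$ all outcome probabilities are bounded below, so the squared Hellinger distance on $S$ is at most $MD_S^2$. Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. Jensen's inequality finishes the proof. □

PROOF OF THEOREM 3.1. Fix $\theta_0\in(2,T)$. Choose disjoint compact intervals $\mathcal I_0$ and $\mathcal I_1$ in the interior of $\mathcal I$, whose interiors contain $[-1,1]$ and $[-1,1]-\theta_0$, respectively.

Let $\bar g$ equal 0 for $x\le1/3$, equal $\theta_0$ for $x\ge2/3$, and be linear in between. Its Lipschitz constant is less than $3T$. Let $\lambda$ be a Lipschitz function with values in $[0,1]$, equal to 1 on $[1/3,2/3]$ and to 0 outside $[1/4,3/4]$.

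*Step* 1. We prove (i). Since $2T+2<3T<L$, for small $\zeta>0$ there is a smooth distribution function $F_1$ whose density satisfies

$$f_1(u)=\frac1{3T}\ \text{ on }\mathcal I_0,\qquad f_1(u)=\frac{e^{\zeta u}}{3T}\ \text{ on }\mathcal I_1,\qquad\frac1L<f_1<L\ \text{ on }\mathcal I .$$

First take $F_0=F_1$, $g_0=\bar g$ and $g_1=\bar g+c_1h^2K((x-1)/h)$, with $h=n^{-1/5}$ and $c_1$ small. Lemma 3.1 with $\Delta=0$ gives $\mathrm{TV}\le o(1)+Mc_1$. This proves the bound $n^{-2/5}$, which is the dominant term for $\alpha\ge1/6$.

Now let $\alpha<1/6$. Let the $\xi_j$ be independent and uniform on $[0,1]$, and let $\langle\cdot\rangle$ denote the fractional part. Define

$$Z(x)=4\,\mathrm{dist}\big(\xi_j+(x-j)\langle\xi_{j+1}-\xi_j\rangle,\ \mathbb Z\big)-1,\qquad j\le x\le j+1.$$

This function is 4-Lipschitz and has range 2. Since $\xi_j$ is independent of $\langle\xi_{j+1}-\xi_j\rangle$, each $Z(x)$ has the law of a variable $\xi$ that is uniform on $[-1,1]$.

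Put $\eta=n^{-2/(4\alpha+1)}\le n^{-6/5}$, $\delta=c_1\eta^\alpha$ and $\Lambda(v)=\zeta^{-1}\log\mathrm Ee^{\zeta v\xi}$. Keep $F_1$ and define

$$\begin{aligned}
g_1(x)&=\bar g(x)-\delta\lambda(x)Z(x/\eta),\\
g_0(x)&=\bar g(x)+I\{x>1/2\}\{\Lambda(\delta)-\Lambda(\delta\lambda(x))\},\qquad F_0(u)=\mathrm EF_1(u+\delta\xi).
\end{aligned}$$

Both hypotheses lie in $\mathcal P_\alpha$ for small $c_1$ and large $n$. We claim that

$$\mathrm EF_1(c-g_1(x))=F_0(c-g_0(x))\qquad\text{for all }x\text{ and }|c|\le1. \tag{3.1}$$

For $x\le1/3$ this holds because $F_1$ is affine on $\mathcal I_0$. For $1/3\le x\le2/3$ it is the definition of $F_0$. For $x\ge2/3$ we use the identity $\mathrm EF_1(u+v\xi)=F_1(u+\Lambda(v))$, valid when $[u-v,u+v]\subset\mathcal I_1$. It shows that both sides equal $F_1(c-\theta_0+\Lambda(\delta\lambda(x)))$.

By (3.1), $D_S=0$ for singletons. For any other cluster of bounded size, both probabilities are within $O(\delta^2)$ of the probability under $(\bar g,F_1)$, because $Z$ has mean zero. The expected number of these clusters is $O(n^2\eta)$. Hence

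$$\mathrm{TV}\le o(1)+M(n^2\eta\delta^4)^{1/2}=o(1)+Mc_1^2 .$$

Finally, $g_0(1)-g_1(1)=\Lambda(\delta)\asymp\delta^2\asymp n^{-4\alpha/(4\alpha+1)}$. Taking $c_1$ small proves (i).

*Step* 2. We construct the error distributions for (ii). Let $P$ be monic of degree $r$ with $P(D)f_*=0$, and put $Q(z)=zP(z)$. Solve $(P(D)+\zeta)f=0$ with the same initial data at 0 as $f_*$. Let $F^\zeta$ be the primitive of the solution that agrees with $F_*$ at 0. As $\zeta\to0$, $F^\zeta$ tends to $F_*$ on $\mathcal I$ together with all derivatives.

Take a smooth function $\phi$ that equals 1 on $\mathcal I_1$, vanishes on $\mathcal I_0$ and is supported in the interior of $\mathcal I$. Put $F_0=F_*+\phi\,(F^\zeta-F_*)$. Then

$$Q(D)F_0=0\ \text{ on }\mathcal I_0,\qquad Q(D)F_0=-\zeta F_0'\ \text{ on }\mathcal I_1. \tag{3.2}$$

For a small $\gamma>0$ put $\kappa=n^{-2/5+\gamma}$. Define $F_1=F_0+\kappa Q(D)F_0$ on $\mathcal I$, and $F_1=F_*$ elsewhere. Both $F_0$ and $F_1$ agree with $F_*$ outside the support of $\phi$. For a small fixed $\zeta>0$ and large $n$, they are distribution functions that satisfy B2 and lie within $\nu$ of $F_*$.

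*Step* 3. We construct the regression functions. Choose integer powers of two

$$\eta\asymp n^{-6/5-3\gamma},\qquad b\asymp n^{-11/10-2\gamma}.$$

Call a finite set of points *sparse* if its distinct members always satisfy

$$|x-x'|\ge5\eta\qquad\text{and}\qquad|x-x'|\,|x-x''|\ge1000\,b^2 . \tag{3.3}$$

The following lemma is proved in Section 5. We write $\partial_i$ for the derivative in the $i$-th argument.

LEMMA 3.2. *Let $\alpha<\alpha_r$, and let $\gamma$ be small enough, depending only on $r$ and $\alpha$. There are random functions $Z_0$ and $Z_1$ with the following properties.*

(a) *They vanish outside $[1/5,4/5]$ and have range $O(n^{-1-\gamma})$. Their sup norms and $\alpha$-Hölder constants are bounded by a nonrandom $o(1)$.*

(b) *Let $x_1,\dots,x_l$ be a bounded number of distinct points in an interval of length $1/n$, and put $\mathbf Z_\iota=(Z_\iota(x_i))_{i\le l}$. Let $\Phi$ be smooth on a fixed neighborhood of $0\in\mathbb R^l$. Then*

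$$\mathrm E\Phi(\mathbf Z_0)-\mathrm E\Phi(\mathbf Z_1)-\kappa\sum_i\lambda(x_i)\,\mathrm E\{Q(\partial_i)\Phi\}(\mathbf Z_1) \tag{3.4}$$

*is $o(n^{-1/2})$ if the points are sparse, and is $O(\kappa\log n)$ in any case. These bounds are uniform in the points and over families of $\Phi$ in which each derivative is uniformly bounded.*

Define

$$g_1=\bar g-Z_1,\qquad g_0=\bar g+\sigma-Z_0,\qquad\sigma(x)=\kappa\zeta\{1-\lambda(x)\}I\{x>1/2\}.$$

For large $n$ both hypotheses lie in $\mathcal P_\alpha(F_*,\nu)$, and $g_0(1)-g_1(1)=\kappa\zeta$.

*Step* 4. We bound TV. A cluster of bounded size has diameter at most $1/n$ for large $n$. Given its design points $(c_i,x_i)$ and outcomes $y_i$, put

$$\Phi(z)=\prod_i\big\{1-y_i+(2y_i-1)F_0(c_i-\bar g(x_i)+z_i)\big\}.$$

Since $Q(0)=0$, the probability of these outcomes under hypothesis 1 is

$$\mathrm E\Big\{\Phi+\kappa\sum_iQ(\partial_i)\Phi\Big\}(\mathbf Z_1)+O(\kappa^2).$$

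For hypothesis 0, apply Lemma 3.2 to the function $z\mapsto\Phi(z-(\sigma(x_i))_i)$. Up to the error (3.4), the probability is

$$\mathrm E\Big\{\Phi-\sum_i\sigma(x_i)\partial_i\Phi+\kappa\sum_i\lambda(x_i)Q(\partial_i)\Phi\Big\}(\mathbf Z_1)+O(\kappa^2).$$

Near $z=0$ we have

$$-\sigma(x_i)\partial_i\Phi=\kappa\{1-\lambda(x_i)\}Q(\partial_i)\Phi.$$

Indeed, both sides vanish for $x_i\in[1/3,2/3]$, and the other two cases are the two identities in (3.2). Hence $D_S=o(n^{-1/2})$ for sparse clusters, and $D_S=O(\kappa\log n)$ for the others.

The set $\{(u,v)\in[-1,1]^2:|uv|\le1000b^2\}$ has area $O(b^2\log n)$. The expected number of clusters that are not sparse is therefore $O(n^2\eta+n^3b^2\log n)$. It follows that

$$\mathrm E\sum_{|S|\le m}D_S^2\le o(1)+M\kappa^2(\log n)^2(n^2\eta+n^3b^2\log n)\le o(1)+Mn^{-\gamma}(\log n)^3 .$$

Thus $\mathrm{TV}\to0$ by Lemma 3.1, and (ii) holds with $\gamma_0=\gamma/2$. □

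*Remark* 3.1. In Step 1 we may instead take $\delta$ small and fixed, with $\eta=n^{-3}$. Then $\mathrm{TV}\to0$, while the two values of $\theta$ stay a fixed distance apart. Hence no uniformly consistent estimator exists if B4 is weakened to continuity. This holds for every $T>2$, however small the gap between the two windows.

*Remark* 3.2. The proof of (ii) remains valid if the neighborhood of $F_*$ is defined by any $C^k(\mathcal I)$ norm. Requiring any fixed number of derivatives of $F$ therefore does not lower the threshold.

## 4. Examples

Table 1 lists the thresholds for several error distributions. In each case the interior of the support is assumed to contain $\mathcal I$, and $L$ is taken large enough for $F_*$ to be regular.

Table 1. Hölder exponents for which $n^{-2/5}$ is attainable near $F_*$.

| Error distribution $F_*$ | Order | Exponents |
|---|---|---|
| Uniform or shifted exponential | 1 | $\alpha\ge1/6$ |
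| Shifted gamma with shape 2 | 2 | $\alpha\ge2/17$ |
| Shifted gamma with shape 3 | 3 | $\alpha\ge1/12$ |
| Shifted gamma with shape 4 | 4 | $\alpha\ge2/29$ |
| Shifted gamma with noninteger shape | $\infty$ | every $\alpha>0$ |
| Normal, logistic or extreme value | $\infty$ | every $\alpha>0$ |

A gamma density with integer shape $r$ is an exponential times a polynomial of degree $r-1$, so its order is $r$. A density of finite order extends to an entire function, which excludes the logistic density and the other gamma densities. For the standard normal and extreme value densities, $f_*^{(i)}/f_*$ is a polynomial of degree $i$ in $u$ and in $e^u$, respectively. Their derivatives are therefore linearly independent. On the logarithmic time scale, the last row covers log-normal, log-logistic and Weibull failure times.

In the last two rows the radius $\nu$ has to depend on $\alpha$. Every neighborhood of $F_*$ contains regular distributions whose densities are polynomials on $\mathcal I$, and Theorem 3.1(ii) applies to them when $\alpha$ is small enough.

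## 5. Technical proofs

It remains to establish Lemmas 2.1, 2.2 and 3.2.

PROOF OF LEMMA 2.1. Condition on $\hat\pi$. Suppose that two tuples share exactly $j\ge1$ observations, in positions $S$ of the first and $S'$ of the second. The covariance of the corresponding terms (2.1) is at most $M\|w_S\|_2\|w_{S'}\|_2$. Such pairs form a proportion $O(n^{-j})$ of all pairs. The conditional variance is thus at most $M\Sigma(w)$.

The conditional mean is the target integral with the additional factor $\prod_i(\pi/\hat\pi)(c_i,x_i)$. Put $e=\tilde\pi-\pi$. On $\mathcal R^l$ this factor equals

$$1-\sum_i(e/\pi)(c_i,x_i)+O\Big(\sum_ie(c_i,x_i)^2\Big).$$

On $\mathcal R$ we have $\mathrm Ee=O(n^{-2/5})$ and $\mathrm Ee^4=O(n^{-6/5})$. By Jensen's inequality, the quadratic part contributes $O(n^{-6/5})$ to the mean squared error. Each linear part has the form $\int_{\mathcal R}Ge$, where $G$ is nonrandom and $|G(c,x)|\le Mw_{\{i\}}(x)$. Its mean is $O(n^{-2/5})$, and its variance is at most $Mn^{-1}\|G\|_2^2\le M\Sigma(w)$. This proves the first assertion.

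For the second assertion, Bernstein's inequality and a union bound show that the largest deviation from the conditional means is $O_p\{(N\log n/n)^{1/2}\}$. The conditional biases are at most $M\sup_{\mathcal R}|e|$. Bernstein's inequality on a grid of polynomial size, together with the Lipschitz continuity of $K$, gives $\sup_{\mathcal R}|e|=O_p(n^{-3/10}\sqrt{\log n})$. □

PROOF OF LEMMA 2.2. The monomials $s^id^{2l}$ form a basis of the symmetric polynomials. Order them first by total degree and then by $l$. Suppose that $i+4l\le2r$, put $e=\lfloor i/2\rfloor$, and consider

$$G=(4t_1t_2)^es^{i-2e}d^{2l}.$$

Since $4t_1t_2=s^2-d^2$, $G$ equals $s^id^{2l}$ plus later monomials. Its degree in each variable is $\lceil i/2\rceil+2l\le r$. Replace every $t_1^kt_2^{k'}$ in $G$ by $q_k(t_1)q_{k'}(t_2)$. This adds a symmetric polynomial whose terms all have higher total degree.

We have obtained a combination of the permitted products that equals $s^id^{2l}$ plus later monomials. Subtracting multiples of these combinations from $S$, in order, removes the finitely many monomials with $i+4l\le2r$. □

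PROOF OF LEMMA 3.2. Write $k=r+1$ and $Q(z)=\sum_{m=1}^kQ_mz^m$, where $Q_k=1$. For a function $\psi$ put $[\psi]=\sum_i\psi(x_i)\partial_i$.

A *bump of scale* $\ell$ is a function bounded by 1, with Lipschitz constant $O(1/\ell)$ and support in an interval of length $O(\ell)$. A *term* is an operator $c[\psi_1]\cdots[\psi_m]$, where $|c|\le M$ and the $\psi$'s are bumps that do not depend on the points. We first find a sum of terms that equals $\sum_iQ(\partial_i)$ on every sparse set. Then we realize it by a change of measure.

*Step* 1. For a power of two $\ell$ and an integer $j$, put

$$\varphi_{\ell j}(x)=(1-|x/\ell-j|)_+,\qquad\chi_{\ell j}=\sum_{|i-j|\le2}\varphi_{\ell i},\qquad\mathcal L_\ell^m=\sum_j[\varphi_{\ell j}][\chi_{\ell j}]^{m-1}.$$

The $\varphi_{\ell j}$ sum to one over $j$. The function $\chi_{\ell j}$ equals 1 within distance $2\ell$ of $j\ell$ and vanishes at distance $3\ell$ or more. By the first condition in (3.3), $\mathcal L_\eta^m=\sum_i\partial_i^m$ on sparse sets. For even $k$ we take $\mathcal L=\sum_mQ_m\mathcal L_\eta^m$.

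*Step* 2. For odd $k$ we replace $\mathcal L_\eta^k$ by an operator built from wider bumps. On a sparse set, the support of each $\chi_{bj}$ contains at most two points. Hence

$$\mathcal L_b^k=\sum_i\partial_i^k+\sum_{x_i<x_{i'}}R(x_i,x_{i'};\partial_i,\partial_{i'}), \tag{5.1}$$

where $R(x,y;\partial,\partial')$ collects the monomials containing both $\partial$ and $\partial'$ in

$$\sum_j\{\varphi_{bj}(x)\partial+\varphi_{bj}(y)\partial'\}\{\chi_{bj}(x)\partial+\chi_{bj}(y)\partial'\}^{k-1}.$$

If $y-x\ge4b$, then $R=0$. If $0<y-x\le b$, then

$$R=(\partial+\partial')^k-\partial^k-\partial'^k=(\partial+\partial')\sum_{a=1}^{k-2}c_a\partial^a\partial'^{\,k-1-a} \tag{5.2}$$

for some constants $c_a$. This factorization holds because $k$ is odd.

We decompose $R$ according to the distance between $x$ and $y$. The function

$$\omega_\ell(x,y)=\sum_{j'-j\ge4}\varphi_{\ell j}(x)\varphi_{\ell j'}(y)$$

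vanishes for $y-x\le2\ell$ and equals 1 for $y-x\ge5\ell$. Put $b'=b/32$. For $y-x\ge5\eta$,

$$1=\omega_{b'}+\sum_{\eta\le\ell<b'}(\omega_\ell-\omega_{2\ell}), \tag{5.3}$$

where $\ell$ runs through powers of two. The difference $\omega_\ell-\omega_{2\ell}$ is bilinear on each square of the grid of mesh $\ell$. Its values at the nodes show that it is a combination of the products $\varphi_{\ell j}(x)\varphi_{\ell j'}(y)$ with $4\le j'-j\le10$, with coefficients in $[-1,1]$. For $\ell<b'$, (5.2) applies wherever such a product is nonzero.

Multiplying (5.3) by $R$ therefore expresses $R$ as a sum of pieces of two kinds:

$$c\,\psi(x)\psi'(y)\,\partial^a\partial'^{\,k-a},\qquad c\,\varphi_{\ell j}(x)\varphi_{\ell j'}(y)\,\partial^a\partial'^{\,k-1-a}(\partial+\partial').$$

In the first kind, $1\le a\le k-1$, $\ell=b'$ and $4\le j'-j\le130$. The bumps $\psi$ and $\psi'$ are $\varphi_{\ell j}$ and $\varphi_{\ell j'}$ multiplied by factors of the form $\varphi_{bi}$ or $\chi_{bi}$. In the second kind, $1\le a\le k-2$, $\eta\le\ell<b'$ and $4\le j'-j\le10$. For each $(\ell,j)$ there are boundedly many nonzero pieces.

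To these pieces we assign, respectively, the terms

$$c[\psi][\chi_{\ell j}]^{a-1}[\psi'][\chi_{\ell j'}]^{k-a-1}, \tag{5.4}$$

$$c[\varphi_{\ell j}][\chi_{\ell j}]^{a-1}[\varphi_{\ell j'}][\chi_{\ell j'}]^{k-a-2}[\chi_{\ell^*j^*}]. \tag{5.5}$$

Here $\ell^*=b^2/\ell\ge1024\ell$, and $j^*\ell^*$ is a multiple of $\ell^*$ nearest to $j\ell$.

On a sparse set, each term equals the sum of its piece over all pairs. To see this, note that both vanish unless there are points $x,y$ with $\varphi_{\ell j}(x)\varphi_{\ell j'}(y)\ne0$. In that case $0<y-x\le132\ell$. By (3.3), every other point is more than $7\ell^*$ from $x$, and so lies outside all supports in the term. Then $[\chi_{\ell j}]=\partial$, $[\chi_{\ell j'}]=\partial'$ and $[\chi_{\ell^*j^*}]=\partial+\partial'$, which gives the equality.

By (5.1), subtracting all the terms (5.4) and (5.5) from $\mathcal L_b^k$ leaves $\sum_i\partial_i^k$ on sparse sets. For odd $k$ we define $\mathcal L$ as in Step 1, with this difference in place of $\mathcal L_\eta^k$.

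*Step* 3. We record the properties of $\mathcal L$. For either parity, $\mathcal L=\sum_iQ(\partial_i)$ on sparse sets. Call the last factor in (5.5) *shared*, and call every other factor of a term *private*.

All scales lie between $\eta$ and $b^2/\eta\asymp n^{-1-\gamma}$, and shared factors have scale at least $b$. At each scale, a point lies in the supports of boundedly many private factors, counted with multiplicity, and of boundedly many distinct shared bumps. All bumps of one term lie in an interval of length $O(b^2/\eta)$.

The product of the scales in a term is at least $\eta^k$ for even $k$, and at least $\eta^{k-2}b^2/M$ for odd $k$. By (1.2), in both cases it is at least

$$n^{-2/(5\alpha_r)-3k\gamma}/M. \tag{5.6}$$

Now multiply each term by the value of $\lambda$ at a fixed point of the support of its first factor, and discard terms whose coefficient becomes zero. This gives a finite sum $\mathcal L_\lambda$. We denote the coefficient of its term $\tau$ by $c_\tau$.

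Call a term *active* if each of its private bumps is nonzero at some $x_i$. There are $O(\log n)$ active terms, and the other terms vanish as operators. Thus $\mathcal L_\lambda\Phi=O(\log n)$. Since $\lambda$ is Lipschitz and the points lie in an interval of length $1/n$, on sparse sets we have

$$\mathcal L_\lambda\Phi=\sum_i\lambda(x_i)Q(\partial_i)\Phi+O(n^{-1}\log n). \tag{5.7}$$

*Step* 4. We define the random functions. Fix $\beta\in(\alpha,\alpha_r)$. Attach a variable $\xi\in[-1,1]$ to each private factor of each term, using separate variables for repeated factors. Attach one variable to each distinct shared bump. Put

$$Z=\sum\ell^\beta\xi\,\psi,$$

where the sum is over the variables, and $\psi$ and $\ell$ are the corresponding bump and scale. This function vanishes outside $[1/5,4/5]$. By bounded overlap, its sup norm is $O(n^{-\beta})$ and its $\alpha$-Hölder constant is at most $M\sum_\ell\ell^{\beta-\alpha}=o(1)$. Let $Z_1$ be $Z$ with independent uniform variables.

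Choose an integer $p$ with $\beta(p-k)\ge1$. By the Riesz representation theorem there is a polynomial $\Psi$ such that, for uniform $\xi$,

$$\mathrm E\{\Psi(\xi)G(\xi)\}=\mathrm EG'(\xi)\quad\text{for all polynomials }G\text{ of degree at most }p. \tag{5.8}$$

In particular $\mathrm E\Psi(\xi)=0$. Let $Z_0$ be $Z$ when the variables have the density

$$\prod_\tau\Big\{1+e_\tau\prod_{\xi\in\tau}\Psi(\xi)\Big\},\qquad e_\tau=\frac{\kappa c_\tau}{(\text{product of the scales in }\tau)^\beta}, \tag{5.9}$$

with respect to the uniform law. By (5.6),

$$|e_\tau|\le Mn^{-(2/5)(1-\beta/\alpha_r)+(1+3k)\gamma},$$

which tends to zero for small $\gamma$. Hence (5.9) is positive. It integrates to one because every term has a private variable.

Under (5.9) the shared variables are still independent and uniform. Given them, the private variables of different terms are independent, and the law of each block depends at most on the shared variable of its own term. Both $Z_0$ and $Z_1$ therefore have range $O(b^2/\eta)$. This proves (a).

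*Step* 5. We prove (b). Replacing $\Phi$ by its Taylor polynomial of degree $p$ changes (3.4) by $O(n^{-1})$. We may thus assume that $\Phi$ is a polynomial of degree at most $p$ with bounded coefficients.

In $\mathrm E\Phi(\mathbf Z_0)$, the factor of (5.9) belonging to an inactive term integrates to one, since $\Phi$ does not depend on one of its private variables. Expand the product over the active terms. The constant in this expansion contributes $\mathrm E\Phi(\mathbf Z_1)$.

Differentiation in a variable $\xi$ acts on $\Phi$ as $\ell^\beta[\psi]$. Applying (5.8) to each variable of a term, we find that the single terms together contribute exactly $\kappa\,\mathrm E(\mathcal L_\lambda\Phi)(\mathbf Z_1)$.

For a product of $q\ge2$ terms, apply (5.8) to all their private variables, and bound the factors $\Psi$ of shared variables by a constant. The contribution is at most $(M\kappa')^q$. Here $\kappa'=\kappa$ for even $k$, since there are no shared factors, and $\kappa'=\kappa b^{-\beta}$ for odd $k$. For odd $k$ we have $\beta<2/17$, so in both cases $\kappa'\le Mn^{-23/85+2\gamma}$. All these products together contribute at most

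$$\sum_{q\ge2}(M\kappa'\log n)^q=o(n^{-1/2})$$

for small $\gamma$, because $46/85>1/2$. We have shown that, for every set of points,

$$\mathrm E\Phi(\mathbf Z_0)=\mathrm E\Phi(\mathbf Z_1)+\kappa\,\mathrm E(\mathcal L_\lambda\Phi)(\mathbf Z_1)+o(n^{-1/2}).$$

Assertion (b) now follows from (5.7) and the bound $\mathcal L_\lambda\Phi=O(\log n)$. □
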